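# When Decoupled Tests Guarantee Large-Signal Stability of Constant On-Time Buck Converters with Large Output Capacitance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Current-mode converters are usually checked by two decoupled tests: a fast-scale test with the inductor ramp frozen at the operating point, and a slow-scale test on the averaged model. A converter can pass both while its current loop is unstable over much of the voltage range crossed in a transient. We ask whether the resulting oscillation can hold the output away from the operating point. The setting is the exact switched equations of an ideal constant on-time buck converter with a fixed command, off-time limits, a smooth increasing load, and sensor interference that repeats every cycle. For a convex load characteristic, such as a resistor, the two tests imply global exponential stability for all sufficiently large output capacitances. For every other load in the class, some design passes both tests and has a stable period-two orbit at reduced voltage for all large capacitances. The implication also fails, even for a resistor, if the interference may change between cycles. The capacitance threshold is not evaluated numerically.

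## I. Introduction

Constant on-time current-mode control is a common choice for fast point-of-load regulators. At high switching frequencies, ringing on the current sensor competes with the inductor ramp and can cause subharmonic oscillation. Designers traditionally treat the two time scales separately. The current block is tested with fixed ramps [2], and the voltage block is tested by averaging [3]. With a fixed ramp, the current block is globally stable if the interference slope is below half the ramp slope [4]. This test has been extended to slope compensation [5], filters [6], and comparator delay [7].

However, the falling ramp is proportional to the output voltage. Cui and Avestruz [1] pointed out that the traditional argument is therefore incomplete. They coupled the two blocks in a small-ripple, switching-synchronized sampled-state space (*5S*) model and derived a small-gain criterion. That criterion needs the current loop to be stable at every ramp slope along the trajectory, and their model assumes that the comparator ends every cycle. Classical singular perturbation theory likewise needs uniformly stable fast dynamics [8]. The exact sampled-data analysis in [9] is local.

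These requirements can fail during an ordinary start-up. A low output voltage flattens the ramp, the current loop oscillates, and the off-time reaches its limits. The oscillation changes the average current, which might in turn keep the voltage low. We therefore ask: **is the traditional conclusion wrong, or only unproved?**

For large capacitance and repeating interference, the answer depends on the load. Within the class of smooth increasing loads defined below, the two tests guarantee global stability in every design if and only if the load is convex at positive voltages (Theorems 3 and 4). The proof uses the exact circuit equations and does not assume a stable current loop below the operating voltage.

The main tool is a bound on the charge delivered by a first-crossing comparator along an arbitrary orbit (Theorem 1). Averaging over nonconvergent fast dynamics is developed in general in [10], and [11] computes the gain of a chaotic current-mode converter from an invariant density. Our bound needs no knowledge of invariant measures. Like the rearrangement inequalities of [12], it exploits a monotone nonlinearity that is the same at every step. We combine it with the energy in the increment [13], used as a Lyapunov function over several cycles in the spirit of [14].

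The remaining sections cover (i) the model and the two tests, in Section II; (ii) the stability theorem, in Section III; (iii) constant off-time control, in Section IV; (iv) the counterexamples, in Section V; and (v) conclusions, in Section VI.

## II. *5S* Modeling of the Exact Constant On-Time Buck Converter

### A. Converter, Tests, and Definitions

An ideal synchronous buck converter obeys

$$L\dot i=V_{\rm in}u-v,\qquad C\dot v=i-h(v).\tag{1}$$

Throughout, the load $h:\mathbb R\to\mathbb R$ is twice continuously differentiable, $h'$ lies between two positive constants, and $h''$ is bounded.

Cycle $n$ starts at the turn-on instant $t_n$, from which we measure the time $t$ within the cycle. The switch state is $u=1$ for $t<T_{\rm on}$ and $u=0$ afterwards. The off-time limits confine the period to $J=[T^{\min},T^{\max}]$, where $T^{\min}\ge T_{\rm on}$. The period $T_n$ is the first $t\in J$ with

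$$i(t_n+t)+w(t)\le I_c,\tag{2}$$

and it is $T^{\max}$ if there is no such $t$. The command $I_c$ is constant. The interference $w$ is continuous and, except in Section V-B, is the same in every cycle.

Let $\Phi=V_{\rm in}T_{\rm on}$, $V_-=\Phi/T^{\max}$, and $V_+=\Phi/T^{\min}$. Fix an operating voltage $V\in(V_-,V_+)$, with period $T=\Phi/V$. Define

$$\psi(t)=w(t)-w(T),\qquad I_v=h(V)-\frac{(V_{\rm in}-V)T_{\rm on}}{2L},$$

$$G(v)=h(v)-h(V)+\frac{T_{\rm on}}{2L}(v-V).$$

For any sequence, a bar denotes the midpoint, as in $\bar x_n=(x_n+x_{n+1})/2$.

The *fixed-ramp model* freezes $v$ and takes $I_c=I_v+w(T)$. Integrating the two ramps shows that the valley deviation $x_n=i(t_n)-I_v$ and the net capacitor charge $Q_n$ satisfy

$$x_{n+1}-x_n=\frac{\Phi-vT_n}{L},\tag{3}$$

$$Q_n=T_n\big(\bar x_n-G(v)\big)-\frac{T_{\rm on}}2(x_{n+1}-x_n).\tag{4}$$

Any sequence satisfying (3) also satisfies

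$$\bar x_n-G(v)=x_{n+1}+\psi(T_n)+f(v,T_n),\tag{5}$$

where

$$f(v,t)=-\psi(t)+\frac{vt-\Phi}{2L}-G(v).$$

The averaged model assumes that the current loop has settled at period $\Phi/v$. It reads $C\dot v=j(v)$, with $j(v)=f(v,\Phi/v)$. The two tests are as follows.

**Fast-scale test (F).** There is $0\le\Lambda<V/(2L)$ such that $w(t')-w(t)\le\Lambda(t'-t)$ for all $t<t'$ in $J$.

**Slow-scale test (S).** There is $\kappa>0$ such that $(V-v)j(v)\ge\kappa(V-v)^2$ on $[V_-,V_+]$.

Test (F) involves only the nominal ramp. It is one-sided, so it covers the test of [4] and, after a compensation ramp is absorbed into $w$, that of [5]. For continuously differentiable $w$, test (S) says that $V$ is the only averaged equilibrium in $[V_-,V_+]$ and that $j'(V)<0$.

From now on $C$ is large and the other circuit parameters are fixed. The positive constants $K,c$, and those implicit in $O(\cdot)$, may change from line to line. They do not depend on $C$ or on the state, and they depend on $w$ only through $\Lambda$ and $\kappa$. Write $\mathcal E(\xi,\zeta)=(L\xi^2+C\zeta^2)/2$.

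**Lemma 1.** For sufficiently large $C$, the following hold.

(a) Let $(\xi,\zeta)$ be the difference of two solutions of (1) with the same $u$, and let $\omega=|\zeta(0)|+|\xi(0)|/C$. On $[0,T^{\max}]$,

$$\xi(t)=\xi(0)+O(\omega),\qquad \zeta(t)=\zeta(0)+\xi(0)t/C+O(\omega/C).\tag{6}$$

For $t\in J$,

$$\mathcal E(\xi(t),\zeta(t))\le\mathcal E(\xi(0),\zeta(0))-c\,\omega^2.\tag{7}$$

(b) Prescribe a list of $k$ periods in $J$ and repeat it. Then (1) has a unique solution that repeats with the list, and the return map is a contraction in the norm $\sqrt{\mathcal E}$. Let $v_a=k\Phi/\sum T_n$. The voltage is $v_a+O(1/C)$. The current is within $O(1/C)$ of the fixed-ramp waveform with these periods, $v=v_a$, and $\sum Q_n=0$. The constants may depend on $k$.

*Proof.* (a) The difference satisfies $L\dot\xi=-\zeta$ and $C\dot\zeta=\xi-\gamma(t)\zeta$, where $\gamma$ lies between the bounds on $h'$. Gronwall's inequality applied to $(\xi/C,\zeta)$ gives $\zeta=O(\omega)$. Integrating the two equations in turn gives (6). Moreover, $\dot{\mathcal E}=-\gamma\zeta^2$, and (6) gives $\int_0^{T_{\rm on}}\zeta^2\,dt\ge c\omega^2$. This proves (7).

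(b) Since $\mathcal E(\xi(0),\zeta(0))\le KC^2\omega^2$, the return map is a contraction by (7). On its periodic solution, $v$ has mean $v_a$ and $i-h(v)$ has mean zero. The peak-to-peak ripples therefore satisfy

$$\Delta i\le K(1+\Delta v),\qquad C\Delta v\le K(\Delta i+\Delta v).$$

Hence $\Delta v=O(1/C)$. The slopes and the mean of $i$ then agree with the fixed-ramp values up to $O(1/C)$. ∎

The *nominal orbit* $(i^*,v^*)$ is the solution in Lemma 1(b) for the single period $T$. Its mean voltage is exactly $V$. We use the command that selects it, $I_c=i^*(T)+w(T)$.

Continue this solution from $T$ to $T^{\max}$ with the switch off. Gronwall's inequality bounds $(i^*/C,v^*)$, so $i^*$ is bounded and $\dot v^*=O(1/C)$. Thus

$$v^*=V+O(1/C)\ \text{ on }[0,T^{\max}],\qquad i^*(t)=I_v-\frac VL(t-T)+O(1/C)\ \text{ on }J.\tag{8}$$

Under (F), $i^*+w$ is strictly decreasing on $J$, so the nominal orbit obeys the switching rule (2).

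### B. Current Block Modeling

Assume (F). For a trajectory of the exact circuit, define

$$\xi_n(t)=i(t_n+t)-i^*(t),\qquad \zeta_n(t)=v(t_n+t)-v^*(t),\qquad 0\le t\le T_n.$$

The sampled state is $x_n=\xi_n(0)$, $z_n=\zeta_n(0)$. Put $\tau_n=T_n-T$ and $r_n=|x_n|+|z_n|$. Equation (6) and one more integration give

$$\zeta_n(t)=z_n+O(r_n/C),\qquad \xi_n(t)=x_n-z_nt/L+O(r_n/C).\tag{9}$$

Since $L\,di^*/dt=-v^*$ during the off-time,

$$x_{n+1}=\xi_n(T_n)-m_n\tau_n,\qquad m_n=V/L+O(1/C).\tag{10}$$

By (2), $x_{n+1}+\psi(T_n)$ is nonnegative if $T_n>T^{\min}$ and nonpositive if $T_n<T^{\max}$. So, even when an off-time limit is active,

$$\tau_n\big(x_{n+1}+\psi(T_n)\big)\ge0.\tag{11}$$

Combining (10), (11), and (F) yields

$$\tau_n\xi_n(T_n)\ge(m_n-\Lambda)\tau_n^2.\tag{12}$$

In particular $\tau_n=O(r_n)$, and

$$x_{n+1}-x_n=-\frac{z_nT_n+V\tau_n}{L}+O(r_n/C).\tag{13}$$

The main term is that of (3) with $v=V+z_n$.

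First-crossing detection also relates different cycles. If $T_n>T_k$, then at time $T_k$ inequality (2) holds in cycle $k$ and fails in cycle $n$. Because $w$ repeats,

$$T_n>T_k\quad\Longrightarrow\quad \xi_n(T_k)>\xi_k(T_k).\tag{14}$$

### C. Voltage Block Modeling

The voltage update is

$$z_{n+1}=\zeta_n(T_n)+q_n/C,\tag{15}$$

where, by (8),

$$q_n=\int_T^{T_n}\big(i^*-h(v^*)\big)dt=-\frac{V\tau_n(T_n-T_{\rm on})}{2L}+O(|\tau_n|/C).$$

Equations (8) and (9), with the bounds on $h'$ and $h''$, give

$$C\big(\zeta_n(T_n)-z_n\big)=x_nT_n-\frac{z_nT_n^2}{2L}-T_n\big(h(V+z_n)-h(V)\big)+O(r_n/C).$$

Adding $q_n$ and eliminating $V\tau_n$ by (13), we obtain

$$C(z_{n+1}-z_n)=T_n\big(\bar x_n-G(V+z_n)\big)-\frac{T_{\rm on}}2(x_{n+1}-x_n)+O(r_n/C).\tag{16}$$

Equations (13) and (16) imply $r_{n+1}\le Kr_n$. Their errors are proportional to the distance from the nominal orbit, so one argument will cover both small and large signals.

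## III. Stability Analysis of Constant On-Time Buck Converters

### A. Current Block

At a frozen voltage, a lower valley current never produces a longer cycle. The next theorem turns this ordering into a bound on charge.

**Theorem 1.** Let $y_0,\dots,y_M$ be real, let $T_n>0$, and put $d_n=(y_{n+1}-y_n)/T_n$. Let $\eta>0$ and $\varepsilon\ge0$. Suppose that, for all $0\le n,k<M$,

- (H1) $y_n<y_k-\varepsilon$ implies $d_n\ge d_k$;
- (H2) $\bar y_n<0$ implies $d_n\ge\eta$.

Then

$$\sum_{n<M}T_n\bar y_n\ \ge\ -\frac1\eta\Big(\frac{y_0^2}{2}+\varepsilon\sum_{n<M}|y_n|\Big).\tag{17}$$

*Proof.* (i) *Classification of Steps.* Whenever $d_n\ne0$,

$$T_n\bar y_n=\frac{y_{n+1}^2-y_n^2}{2d_n}=\frac1{d_n}\int_{|y_n|}^{|y_{n+1}|}r\,dr.\tag{18}$$

Call step $n$ a *deficit step* if $\bar y_n<0$. By (H2), such a step has $d_n\ge\eta$, and hence $y_n<0$ and $|y_{n+1}|<|y_n|$.

Call step $k$ an *outward step* if $|y_{k+1}|>|y_k|$. Then $d_k\bar y_k>0$, and (H2) forces both factors to be positive. Steps of neither kind contribute nonnegative terms to the sum.

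(ii) *Pairing at Each Level.* For $r>0$, let $A(r)$ be the set of deficit steps with $|y_{n+1}|<r<|y_n|-\varepsilon$. Let $B(r)$ be the set of outward steps with $|y_k|<r<|y_{k+1}|$. For a deficit step, the part of (18) omitted in $A(r)$ has magnitude at most $\varepsilon|y_n|/\eta$. Therefore

$$\sum_{n<M}T_n\bar y_n\ge\int_0^\infty r\Big(\sum_{k\in B(r)}\frac1{d_k}-\sum_{n\in A(r)}\frac1{d_n}\Big)dr-\frac\varepsilon\eta\sum_{n<M}|y_n|.$$

Take $r$ different from every $|y_n|$. Upward and downward crossings of $r$ by the sequence $|y_n|$ alternate, so

$$\#A(r)\le\#B(r)+\mathbf 1_{\{r<|y_0|\}}.$$

If $n\in A(r)$ and $k\in B(r)$, then $y_n<-r-\varepsilon<y_k-\varepsilon$. By (H1), $1/d_n\le1/d_k$. The parenthesis in the integral is thus at least $-\eta^{-1}\mathbf 1_{\{r<|y_0|\}}$. Integration gives (17). ∎

The following consequence applies to all orbits of the current loop, including subharmonic and chaotic ones.

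**Corollary 1.** Let $w$ be any continuous waveform and let $v\in(V_-,V_+)$. Along every trajectory of the fixed-ramp model, all limit points of the average

$$\frac{\sum_{n<M}T_n(\bar x_n-G(v))}{\sum_{n<M}T_n}$$

lie in the interval

$$\Big[\min_{t\in J,\ t\ge\Phi/v}f(v,t),\ \ \max_{t\in J,\ t\le\Phi/v}f(v,t)\Big].$$

*Proof.* Let $b$ be smaller than the minimum, and put $y_n=x_n-G(v)-b$. Then $d_n=(\Phi/T_n-v)/L$, and first-crossing detection gives (H1) with $\varepsilon=0$. By continuity, there is $\eta>0$ such that $d_n<\eta$ implies $T_n>T^{\min}$ and $f(v,T_n)>b$. In that case (5) gives $\bar y_n>0$, so (H2) holds. Theorem 1 yields the lower bound. Reversing signs yields the upper bound. ∎

### B. Voltage Block

Corollary 1 shows that the sign of $f$ controls the voltage drift. Test (F) fixes this sign on the line $v=V$, and test (S) fixes it on the curve $vt=\Phi$. Convexity of the load fixes it in between.

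**Theorem 2.** Assume (F), (S), and that $h$ is convex on $[V_-,V]$. Let

$$\kappa_0=\min\Big\{\kappa,\ \Big(\frac V{2L}-\Lambda\Big)\frac TV\Big\}.$$

Then, for every $t\in J$ and every $v$ between $V$ and $\Phi/t$,

$$(V-v)f(v,t)\ge\kappa_0(V-v)^2.\tag{19}$$

*Proof.* Put $e=\Phi/t$. The case $v=V$ is trivial.

(i) *Undervoltage.* Let $e\le v<V$. By (S), $f(e,t)=j(e)\ge\kappa(V-e)$. By (F) and the identity $t-T=t(V-e)/V$,

$$f(V,t)\ge\Big(\frac V{2L}-\Lambda\Big)(t-T)\ge\kappa_0(V-e).$$

The function $f(\cdot,t)$ is an affine function minus $h$, so it is concave on $[e,V]$. Hence $f(v,t)\ge\kappa_0(V-e)\ge\kappa_0(V-v)$.

(ii) *Overvoltage.* Let $V<v\le e$. Since $v/(2L)>\Lambda$, test (F) shows that $f(v,\cdot)$ is increasing. Since $t\le\Phi/v$, we get $f(v,t)\le j(v)\le-\kappa(v-V)$. ∎

### C. Overall System

Let $E_n=\mathcal E(x_n,z_n)$.

**Theorem 3.** Consider the converter (1), (2) with repeating interference. Assume (F), (S), and that $h$ is convex on $[V_-,V]$. There are $C_0,K,c>0$ such that, for every $C\ge C_0$ and every initial state in $\mathbb R^2$,

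$$E_n\le K(1-c/C^2)^nE_0\qquad(n\ge0).\tag{20}$$

Thus the nominal orbit is globally exponentially stable. The constants depend on $w$ only through $\Lambda$ and $\kappa$.

*Proof.* (i) *Dominant Current Error.* Write $\xi=\xi_n(T_n)$, $\zeta=\zeta_n(T_n)$, and $\omega_n=|z_n|+|x_n|/C$. By (10) and (15),

$$E_{n+1}-\mathcal E(\xi,\zeta)=-Lm_n\Big(\tau_n\xi-\frac{m_n\tau_n^2}2\Big)+\zeta q_n+\frac{q_n^2}{2C}.$$

By (12), $\tau_n\xi\ge0$ and $|\tau_n|\le K|\xi|$. Because $\Lambda<V/(2L)$, for large $C$ inequality (12) also gives

$$\frac{m_n\tau_n^2}{2}\le\frac{m_n}{2(m_n-\Lambda)}\,\tau_n\xi\le(1-c)\,\tau_n\xi.$$

Since $q_n=O(|\tau_n|)$ and $\zeta=O(\omega_n)$,

$$E_{n+1}-\mathcal E(\xi,\zeta)\le|\tau_n|\big(-c|\xi|+K\omega_n+K|\xi|/C\big).$$

By (6), $|\xi|\ge|x_n|-K\omega_n$. If $|x_n|\ge X|z_n|$, then $\omega_n\le(1/X+1/C)|x_n|$. For a sufficiently large constant $X$ and all large $C$, the right-hand side is therefore nonpositive. With (7),

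$$|x_n|\ge X|z_n|\quad\Longrightarrow\quad E_{n+1}\le E_n-c\,\omega_n^2.\tag{21}$$

Fix this $X$.

(ii) *A Block of Cycles.* Now consider a cycle, relabeled $0$, with $|x_0|<X|z_0|$. Set

$$\delta=|z_0|,\qquad \sigma=-\operatorname{sgn}z_0,\qquad v=V+z_0,$$

so that $\sigma(V-v)=\delta$. We follow $N$ cycles, where $N$ will be chosen before $C_0$. Until $N$ is fixed, only the constants in $O_N(\cdot)$ may depend on it.

For $n\le N$, we have $r_n=O_N(\delta)$. By (16), $z_n=z_0+O_N(\delta/C)$, so $\delta/2\le|z_n|\le2\delta$ for large $C$.

Define $\hat x_n$ by (3), starting from $\hat x_0=x_0$ and using the actual periods $T_n$. By (13), $\hat x_n=x_n+O_N(\delta/C)$. We will apply Theorem 1 to

$$y_n=\sigma\big(\hat x_n-G(v)\big)-\frac{\kappa_0\delta}{8},\qquad d_n=\frac\sigma L\Big(\frac\Phi{T_n}-v\Big).$$

(iii) *Verification of the Hypotheses.* If $d_n<d_k$, then $\sigma(T_n-T_k)>0$. Equations (9) and (14) then give $y_n\ge y_k-O_N(\delta/C)$. Thus (H1) holds with $\varepsilon=O_N(\delta/C)$.

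For (H2), note that $\ell=T^{\max}/(2L)+\sup h'$ bounds $|\partial f/\partial v|$. Put

$$\theta=\min\{1/2,\ \kappa_0/(4\ell)\},\qquad \eta=\theta\delta/L.$$

Suppose $d_n<\eta$, and let $e=\Phi/T_n$. Then $\sigma(e-v)<\theta\delta$, so $\sigma(V-e)>\delta/2$. In particular, $\sigma\tau_n>0$.

Let $v'=v$ if $\sigma(e-v)\le0$, and let $v'=e$ otherwise. Then $v'$ lies between $V$ and $e$, with $|v'-v|\le\theta\delta$ and $\sigma(V-v')\ge\delta/2$. Theorem 2, applied at $v'$, gives

$$\sigma f(v,T_n)\ge\kappa_0\delta/2-\ell\theta\delta\ge\kappa_0\delta/4.$$

By (5) and (11),

$$\bar y_n=\sigma\big(\hat x_{n+1}+\psi(T_n)\big)+\sigma f(v,T_n)-\frac{\kappa_0\delta}8\ \ge\ \frac{\kappa_0\delta}{8}-O_N(\delta/C).$$

This is positive for large $C$, which proves (H2).

(iv) *Energy Over the Block.* Let $M-1$ be the last index in $\{0,\dots,N-1\}$ with $|x_n|<X|z_n|$. Then $r_{M-1}\le2(X+1)\delta$. Hence $|x_M|\le K\delta$, with $K$ independent of $N$.

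Since $|y_0|\le K\delta$, Theorem 1 gives

$$\sum_{n<M}T_n\bar y_n\ge-K\delta-O_N(\delta/C).$$

Sum (16) over $n<M$. The terms $\frac{T_{\rm on}}2(x_{n+1}-x_n)$ telescope to $O(\delta)$, and we obtain

$$\sigma C(z_M-z_0)\ge\Big(\frac{\kappa_0T^{\min}}8M-K-O_N(1/C)\Big)\delta.$$

Because $z_0=-\sigma\delta$,

$$\begin{aligned}E_M-E_0&=\frac L2(x_M^2-x_0^2)+Cz_0(z_M-z_0)+\frac C2(z_M-z_0)^2\\&\le\big(K-cM+O_N(1/C)\big)\delta^2.\end{aligned}$$

Each of the remaining $N-M$ cycles satisfies the premise of (21) and has $\omega_n\ge\delta/2$. Therefore

$$E_N-E_0\le\big(K-cN+O_N(1/C)\big)\delta^2.$$

Choose $N$ with $cN\ge K+2$. Then choose $C_0$ large enough for all the preceding estimates and for the $O_N(1/C)$ term to be at most $1$. This gives $E_N\le E_0-\delta^2$.

(v) *Convergence.* Split any trajectory successively into single cycles as in (i) and blocks as in (ii). At the start of a single cycle, $E_n\le KC^2\omega_n^2$. At the start of a block, the energy is at most $KC\delta^2$. Each piece therefore multiplies the energy by at most $1-c/C^2$, and it lasts at most $N$ cycles. Inside a block, the estimates of (ii) bound the energy by a constant times its starting value. Adjusting $K$ and $c$ gives (20). ∎

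For a resistor, a simple bound on the maximum off-time makes the slow-scale test automatic.

**Corollary 2.** Let $h(v)=v/R$ and let the interference repeat. If

$$T_{\rm off}^{\max}=T^{\max}-T_{\rm on}\le 2L/R,$$

then (F) alone implies global exponential stability for all sufficiently large $C$.

*Proof.* On $[V_-,V_+]$ we have $\Phi/v-T=T(V-v)/v$ and $T/v\le T^{\max}/V$. So (F) gives

$$(V-v)j(v)\ge\Big(\frac1R+\frac{T_{\rm on}}{2L}-\frac{\Lambda T^{\max}}V\Big)(V-v)^2.\tag{22}$$

The coefficient is positive, and Theorem 3 applies. ∎

The converter studied in [1] has $V=2.2$ V, $L=240$ nH, and a nominal off-time of about $445$ ns. For $R=0.4\ \Omega$ and $R=0.05\ \Omega$, the small-gain criterion there admits sector bounds below $0.24$ and $0.44$ of the instantaneous ramp. Corollary 2 admits every interference slope below $0.5$ of the nominal ramp, provided that $C$ is large enough and $T_{\rm off}^{\max}$ is at most $1.2\ \mu$s and $9.6\ \mu$s, respectively.

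This includes designs whose current loop is unstable over a wide voltage range. For $w(t)=\Lambda t$, the fixed-ramp multiplier in the unsaturated regime is $-\Lambda/(v/L-\Lambda)$. At $\Lambda=0.48V/L$, it is below $-1$ for all $v$ between $1.06$ V and $2.11$ V. We have not shown that $C_0$ is below the $100\ \mu$F used in [1], so we make no claim about the instability simulated there.

The slow-scale test cannot be omitted in general.

**Proposition 1.** Assume (F) and $T^{\max}\le2T$. If $(V-v_0)j(v_0)<0$ for some $v_0\in[V_-,V_+]$, then the converter has a second period-one orbit for all sufficiently large $C$.

*Proof.* For $t\in J$, let $i_t$ be the current in Lemma 1(b) for the single period $t$. Put $D(t)=i_t(0)+w(t)-I_c$. This function is continuous, because the contraction is uniform in $t$ and depends continuously on it. Moreover, $D(t)=-j(\Phi/t)+O(1/C)$.

If $v_0<V$, then $D(\Phi/v_0)>0$. So either $D$ vanishes at some $t>\Phi/v_0$, or $D(T^{\max})>0$. If $v_0>V$, then either $D$ vanishes at some $t<\Phi/v_0$, or $D(T^{\min})<0$.

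On the corresponding orbit, the sensed current decreases strictly after $T^{\min}$, since $V_-/L\ge V/(2L)>\Lambda$. Rule (2) therefore reproduces its period, which differs from $T$. ∎

## IV. Modeling and Stability of the Constant Off-Time Buck Converter

Under peak current control, each cycle starts with a fixed off-time $T_{\rm off}\le T^{\min}$. It ends at the first $t\in J$ with $i+w(t)\ge I_c$, or at $T^{\max}$ if there is none. The substitution

$$(i,v,u,w,I_c)\mapsto(-i,\ V_{\rm in}-v,\ 1-u,\ -w,\ -I_c)$$

turns this system into (1), (2), with on-time $T_{\rm off}$ and load $v\mapsto-h(V_{\rm in}-v)$. It exchanges convexity and concavity. The transformed test (F) bounds the downward slope of $w$ by a constant below $(V_{\rm in}-V)/(2L)$. Theorem 3 now gives the following.

**Proposition 2.** Suppose that a constant off-time buck converter with repeating interference passes the transformed tests (F) and (S). If $h$ is *concave* on $[V,\ V_{\rm in}(1-T_{\rm off}/T^{\max})]$, then its nominal orbit is globally exponentially stable for all sufficiently large $C$.

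## V. Counterexamples

Two constructions for the constant on-time converter show that neither convexity nor repetition can be dropped from Theorem 3.

### A. Nonconvex Load

**Theorem 4.** Let $h$ be a load as in Section II that is not convex on $(0,\infty)$. There are circuit parameters and a linear waveform $w$, all independent of $C$, for which (F) and (S) hold. For every sufficiently large $C$, this converter has a locally exponentially stable period-two orbit with mean voltage below $V$.

*Proof.* (i) *Choice of Parameters.* Choose $V>0$ with $h''(V)<0$. Define

$$s(v)=\int_0^1h'\big(V+a(v-V)\big)\,da,\qquad \rho(v)=\frac{V_{\rm in}-v}{v\,s(v)}.$$

The function $s$ is positive and continuously differentiable. As $V_{\rm in}\downarrow V$, the derivative $\rho'(V)$ tends to $-1/(Vs(V))$. Fix $V_{\rm in}>V$ with $\rho'(V)<0$. Choose $v_1\in(V/2,V)$ such that $\rho'<0$ and $h''<0$ on $[v_1,V]$.

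Take any $T_{\rm on}>0$, and set

$$T^{\max}=\Phi/v_1,\qquad L=T_{\rm on}\rho(v_1)/2.$$

Choose $T^{\min}\in(T_{\rm on},T)$ so close to $T$ that $\rho$ decreases on $[v_1,V_+]$ and

$$v_2=\frac{2\Phi}{T^{\min}+T^{\max}}\in(v_1,V).$$

(ii) *The Two Tests.* Let $w(t)=\Lambda t$ with $\Lambda=V/(2L)-\epsilon$. Substitution gives

$$j(v)=(V-v)\Big[s(v)\Big(1-\frac{\rho(v)}{\rho(v_1)}\Big)+\frac{\epsilon T}{v}\Big].$$

So (F) and (S) hold for every small $\epsilon>0$.

At $\epsilon=0$, the function $f(\cdot,T^{\max})$ vanishes at $v_1$ and at $V$, and it is strictly convex between them. We can therefore fix a small $\epsilon>0$ with $f(v_2,T^{\max})<0$. Since $f(v_2,\cdot)$ is affine,

$$f(v_2,T^{\min})=2j(v_2)-f(v_2,T^{\max})>0.$$

(iii) *The Orbit.* Apply Lemma 1(b) to the list $(T^{\max},T^{\min})$. The mean voltage is $v_2$. The two cycles have the same midpoint $\bar x_n$, so charge balance in (4) gives $\bar x_n=G(v_2)$ for the fixed-ramp waveform. By (5), at the end of the cycle of length $t$ the exact solution satisfies

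$$i+w-I_c=-f(v_2,t)+O(1/C).$$

For large $C$, this is negative for the short cycle and positive for the long cycle. In the long cycle the sensed current is decreasing on $J$, because $v_2/L>\Lambda$, so it stays strictly above $I_c$. Rule (2) thus reproduces both periods.

These strict inequalities persist for nearby initial states. Near the orbit, the closed-loop return map therefore equals the contraction of Lemma 1(b). ∎

### B. Cycle-Varying Interference

**Proposition 3.** There is a converter with a resistive load that has the following property for all sufficiently large $C$. Three linear waveforms, applied in rotation, sustain a period-three orbit with mean voltage $3V/4$. Each waveform vanishes at $T$ and satisfies (F) and (S), with $\Lambda$ and $\kappa$ independent of $C$.

*Proof.* In normalized units, take

$$V=T=L=1,\quad V_{\rm in}=10,\quad T_{\rm on}=\tfrac1{10},\quad R=\tfrac23,\quad J=[\tfrac15,3].$$

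By (22), every waveform $a(t-1)$ with $a\le0.49$ passes both tests with $\Lambda=0.49$ and $\kappa=0.08$.

Apply Lemma 1(b) to the periods $(3,4/5,1/5)$. Then $v_a=3/4$ and $G(v_a)=-31/80$. Equations (3) and (4) give the following limits as $C\to\infty$.

| $T_n$ | $x_{n+1}-x_n$ | $x_{n+1}$ | $a_n=-x_{n+1}/(T_n-1)$ |
|---|---|---|---|
| $3$ | $-5/4$ | $-15/16$ | $15/32$ |
| $4/5$ | $2/5$ | $-43/80$ | $-43/16$ |
| $1/5$ | $17/20$ | $5/16$ | $25/64$ |

Define $a_n$ by the same formula from the exact valley currents, and let $w_n(t)=a_n(t-1)$. For large $C$, all three slopes are below $0.49$. The sensed current then decreases strictly during each off-time and meets $I_c$ exactly at $T_n$. Hence the orbit obeys (2). ∎

By Theorem 3, each of these waveforms alone gives global stability for large $C$. So Theorem 3 cannot be proved using only the bounds (F) and (S) on each cycle separately. A relation between cycles, such as (14), is needed. The example uses a steep negative slope, which (F) permits. It does not settle the cycle-varying case under the two-sided bound $|w'|\le\Lambda$.

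## VI. Conclusion

For an ideal constant on-time buck converter with a fixed command, repeating interference, and sufficiently large capacitance, the two decoupled tests guarantee global exponential stability whenever the smooth increasing load is convex. The current loop may oscillate during a transient, but the oscillation cannot hold the output away from the operating point. Every nonconvex load in the class admits a counterexample, and so does a resistor under cycle-varying interference. For a resistor with $T_{\rm off}^{\max}\le2L/R$, the fixed-ramp test alone suffices in the same setting. A numerically useful bound on $C_0$ remains open.
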